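# How Much of a Random Graph Must Be Read to Compute Bethe Approximation and Its Loop Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately any algorithm can compute a local observable of a diluted Ising model after inspecting $n$ spins. The answer is governed by the tail index $\alpha$ of the correlations. Errors are measured at a small fixed failure probability, and the lower bounds use no complexity assumption.

Two cases are solved, both for mean degree larger than one. The first is the magnetization given by a non-constant solution of the Bethe equations on the Poisson tree, with bounded couplings and light-tailed fields. The best error is $n^{1/2-1/\alpha+o(1)}$ under the de Almeida–Thouless condition $\alpha<2$, and $n^{-o(1)}$ otherwise. This carries over to Erdős–Rényi graphs of size $N\to\infty$ whenever Bethe approximation is asymptotically exact. The second is the loop correction to a bond of the zero-field Viana–Bray spin glass. In the whole paramagnetic phase, and for all $n\le N/\log^5N$, the best error is $N^{-1/\alpha}(1+n^2/N)^{1/2-1/\alpha}$ up to constant factors.

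## 1 Introduction

Bethe approximation (BA), known in its algorithmic form as belief propagation, is the standard tool for spin models on sparse graphs. It is local: a magnetization is obtained from a neighborhood of the spin, and the estimate improves as the neighborhood grows. We ask how fast it can improve, and how much more has to be read in order to go beyond BA.

Montanari and Rizzo [1] expressed the corrections to BA through cavity correlations, which they computed by running BA on graphs with one spin removed. Other loop expansions were developed in [2, 3]. These methods work on the whole instance. So do the rigorous polynomial-time approximation schemes, which now cover the paramagnetic phase of the $\pm J$ spin glass [4] and of the antiferromagnet [4, 5] on sparse random graphs. Correlation-decay algorithms [6, 7] are local, but their analysis uses worst-case boundary conditions and bounds the cost only from above.

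The last pages of [1] suggest that distance is the wrong way to organize such a computation. It is argued there, non-rigorously, that correlations in the diluted spin glass have a power-law tail with a temperature-dependent index $\alpha$, and typical size $N^{-1/\alpha}$. The corresponding large deviations in a field were studied in [8]. Schedules that update the most influential messages first [9, 10] exploit this unevenness in practice. To our knowledge, the optimal rate was not known.

We consider the Gibbs measure on $\{\pm1\}^N$ with weight

$$\exp\Big\{\sum_{(ij)\in G}J_{ij}\sigma_i\sigma_j+\sum_iH_i\sigma_i\Big\}.$$

The inverse temperature is absorbed in the couplings and fields, which form two independent i.i.d. families, with $J\neq0$ almost surely. The graph $G$ contains each edge independently with probability $\gamma/N$, where $\gamma>1$. We write $t=\tanh J$.

A *probe* at a vertex returns its field, its neighbors and the couplings to them. Given an observable, let $e_\eta(n)$ be the infimum of those $\varepsilon$ for which some algorithm making at most $n$ probes has error at most $\varepsilon$ with probability at least $1-\eta$. The algorithm may be adaptive and randomized, may know the law of the disorder, and has unlimited computing time.

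For the Bethe magnetization we prove, under the assumptions of Section 2 and for $\alpha<2$,

$$e_\eta(n)=n^{1/2-1/\alpha+o(1)}.\tag{1}$$

For the cavity correlation of the zero-field spin glass in its paramagnetic phase we prove, for $n\le N/\log^5N$,

$$e_\eta(n)\asymp N^{-1/\alpha}\,(1+n^2/N)^{1/2-1/\alpha}.\tag{2}$$

In both formulae $\eta$ is small and fixed. Thus the loop correction becomes accessible after order $\sqrt N$ probes, at every paramagnetic temperature. From then on it obeys the law (1), with $n^2/N$ in place of $n$.

The exponent $1/2-1/\alpha$ is the classical rate of best $n$-term approximation for a sequence whose $k$-th largest entry is $k^{-1/\alpha}$ [11]. The scale $\sqrt N$ is familiar from bidirectional search [12, 13]. Neither fact gives (1) or (2). In (1), the influence of a spin depends nonlinearly on the part of the graph that has not been read. In (2), the explored region contains many cycles, and every possible search strategy must be ruled out.

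Section 2 proves (1) on the tree. Section 3 transfers it to random graphs and then proves (2).

## 2 The general approach

In this section $|J|\le J_*<\infty$ and $\mathbb E e^{s|H|}<\infty$ for all $s$. Let $T$ be the Galton–Watson tree with Poisson$(\gamma)$ offspring, carrying i.i.d. couplings and fields. Denote its root by $o$, its survival probability by $\zeta$, and the subtree rooted at $v$ by $T_v$. On $T$, an algorithm may probe the root and any vertex it has already seen.

A *Bethe solution* is a measurable function $h$ of the rooted weighted tree such that the cavity fields $h_v=h(T_v)$ satisfy, almost surely,

$$h_v=H_v+\sum_{w\text{ child of }v}u(J_{vw},h_w),\qquad u(J,h)=\operatorname{atanh}(\tanh J\tanh h).\tag{3}$$

This is an endogenous solution in the sense of [14]. The observable is $M=\tanh h_o$. If $v$ has $d_v$ children, then $|h_v|\le b_v:=|H_v|+J_*d_v$, whatever values are substituted for the fields of the children. All exponential moments of $b_v$ are finite.

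The *influence* $I_v$ of a vertex $v$ is the product of the factors $|\partial_hu(J_{ww'},h_{w'})|$ over the edges $(w,w')$ leading from $o$ down to $v$. For $a>0$ set

$$S_k(a)=\mathbb E\sum_{|v|=k}I_v^a,\qquad \Lambda(a)=\lim_{k\to\infty}\frac1k\log S_k(a).$$

We check below that the limit exists and that $\Lambda$ has a unique zero $\alpha>0$.

**Theorem 1.** *Let $h$ be a Bethe solution that is not almost surely constant, and let $0<\eta<\zeta$. For the observable $M$, as $n\to\infty$,*

$$e_\eta(n)=\begin{cases}n^{1/2-1/\alpha+o(1)}&\text{if }\alpha<2,\\ n^{-o(1)}&\text{if }\alpha\ge2.\end{cases}$$

Unless $H=0$ almost surely, every Bethe solution is non-constant, as one sees from the trees with one and two vertices.

### 2.1 Influences can be estimated locally

We use the many-to-one formula. The expectation of a sum over $|v|=k$ equals $\gamma^k$ times an expectation on the *spine tree*, which consists of a path $v_0,\dots,v_k$ with an independent copy $T^i$ of $T$ rooted at each $v_i$. Let $J_i$ be the coupling above $v_i$ and put $g_i=h(T^i)$. Along the spine,

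$$h_{v_k}=g_k,\qquad h_{v_i}=g_i+u(J_{i+1},h_{v_{i+1}}).$$

Hence $\log I_{v_k}=F(J_1,\dots,J_k;g_1,\dots,g_k)$ is a function of independent variables. Since

$$\partial_hu(J,h)=\frac{\sinh2J}{\cosh2J+\cosh2h},$$

the modulus $|\partial_hu|$ is largest at $h=0$ and is at most $\theta=\tanh J_*<1$. Its logarithm is 2-Lipschitz in $h$. With $\ell=2/(1-\theta)$ it follows that

$$|F(J;g)-F(J;g')|\le\ell\sum_i|g_i-g_i'|.\tag{4}$$

Cutting a spine of length $k+k'$ below $v_k$ changes the field at $v_k$ by at most $J_*$. Therefore

$$|\log S_{k+k'}(a)-\log S_k(a)-\log S_{k'}(a)|\le a\ell J_*.$$

So $\Lambda(a)$ exists and is finite, and

$$|\log S_k(a)-k\Lambda(a)|\le a\ell J_*.\tag{5}$$

The function $\Lambda$ is convex, hence continuous on $(0,\infty)$. Equation (5) with $k=1$ gives $\Lambda(0+)=\log\gamma>0$. Also $\Lambda(a+a')\le\Lambda(a)+a'\log\theta$. Thus $\alpha$ is well defined.

An algorithm does not know the influences, so we replace them by local quantities. Fix a large integer $K$. The *block* $\mathcal B_v$ is the information obtained by probing the descendants of $v$ at distances $0,\dots,K-1$.

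Let $w$ lie at distance $K$ below $v$. Let $I_w^*$ be the product of the $K$ factors $|\partial_hu|$ between $v$ and $w$, recomputed from (3) with $h_w$ replaced by $0$. Put $A=e^{\ell J_*}$. If $h_w$ is replaced by any real $y$ instead, then

$$I_w^*e^{-\ell|y|}\le\text{product of the $K$ factors}\le AI_w^*.\tag{6}$$

The lower bound is (4). For the upper bound, the last factor is maximal at $y=0$, and the field at the parent of $w$ moves by at most $J_*$. Define

$$Y_w=\log I_w^*-\ell b_v,\qquad \omega_w^+=A\,\mathbb E[(I_w^*)^2\mid\mathcal B_v]^{1/2},\qquad\omega_w^-=\exp\mathbb E[Y_w\mid\mathcal B_v].$$

The weights $\omega^\pm_w$ are functions of the block.

We will use the following independence property. Let $v_0,v_1,\dots,v_j$ be successive descendants at spacing $K$. Given $\mathcal B_{v_0},\dots,\mathcal B_{v_{j-1}}$, the objects $I^*_{v_1},\dots,I^*_{v_j},T_{v_j}$ are independent, because they depend on disjoint unread subtrees. The conditional law of $I^*_{v_i}$ depends only on $\mathcal B_{v_{i-1}}$.

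**Lemma 1.** *For every $a>0$ and either sign,*

$$\lim_{K\to\infty}\frac1K\log\mathbb E\sum_{|w|=K}(\omega_w^\pm)^a=\Lambda(a).$$

*Proof.* Let $h^{(r)}$ be the root field after all subtrees at depth $r\ge1$ have been resampled. Martingale convergence gives $h-h^{(r)}\to0$ in probability. Since $|h-h^{(r)}|\le2J_*d_o$, dominated convergence gives

$$\mathbb E e^{s|h-h^{(r)}|}\to1\quad\text{as }r\to\infty,\text{ for every }s.\tag{7}$$

On the spine tree of length $K$, resample the subtrees at depth $K$. Mark the new quantities with a prime, and let $\mathbb E'$ average over the resampling. Write $I=I_{v_K}$. By (4), both $|\log(AI^{*\prime})-\log I|$ and $|Y'-\log I|$ are at most

$$D=\ell\sum_{i=1}^{K-1}|g_i-g_i'|+\ell|g_K|+\ell b_o+\log A.$$

The summands are independent, and $g_i-g_i'$ is distributed as $h-h^{(K-i)}$. By (7), $\mathbb E e^{sD}=e^{o(K)}$ for every $s>0$.

Put $R=\omega^\pm/I$. Jensen's inequality gives $|\log R|\le\frac12\log\mathbb E'e^{2D}$, so $\mathbb E R^s\le e^{o(K)}$ for every real $s$. For conjugate exponents $p,p'$, Hölder's inequality gives

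$$\mathbb E(\omega^\pm)^a\le(\mathbb EI^{ap})^{1/p}(\mathbb ER^{ap'})^{1/p'},\qquad \mathbb EI^{a/p}\le(\mathbb E(\omega^\pm)^a)^{1/p}(\mathbb ER^{-ap'/p})^{1/p'}.$$

Let $K\to\infty$ and then $p\downarrow1$, using the continuity of $\Lambda$. ∎

### 2.2 The algorithm

For $\alpha\ge2$ the trivial bound $e_\eta(n)\le1$ suffices. Suppose $\alpha<a<2$, and use Lemma 1 to fix $K$ with $\mathbb E\sum_{|w|=K}(\omega^+_w)^a<1$.

For $v$ at depth $jK$, let $W_v$ be the product of the $j$ weights $\omega^+$ along its ancestry, with $W_o=1$. Summing a geometric series gives $\mathbb E\sum_vW_v^a<\infty$.

Choose a threshold $\delta<1$. Starting from the root, read the block of each vertex $v$ reached with $W_v\ge\delta$. The vertices reached with $W_v<\delta$ form the frontier $\mathcal F$. The algorithm outputs $\tanh\hat h$, where $\hat h$ is the conditional expectation of $h_o$ given what has been read.

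The expected number of blocks read is at most $\delta^{-a}\mathbb E\sum_vW_v^a$. The size of a block has finite mean and is independent of the decision to read it. The expected number of probes is therefore $O(\delta^{-a})$.

Given what has been read, the frontier fields are i.i.d. copies of $h$. By (6), replacing one of them, $h_v$, by an independent copy $h_v'$ changes $h_o$ by at most $|h_v-h_v'|\prod_i(AI^*_{v_i})$. The event $v\in\mathcal F$ is determined by the blocks along the ancestry of $v$. The Efron–Stein inequality and the independence property give

$$\mathbb E(h_o-\hat h)^2\le\operatorname{Var}(h)\,\mathbb E\sum_{v\in\mathcal F}W_v^2\le\operatorname{Var}(h)\,\delta^{2-a}\,\mathbb E\sum_vW_v^a.$$

Take $\delta^{-a}$ to be a small multiple of $n$, and abort after $n$ probes. Markov's inequality yields $e_\eta(n)=O(n^{1/2-1/a})$. Letting $a\downarrow\alpha$ proves the upper bound in Theorem 1.

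### 2.3 No algorithm does better

Fix $0<a<\min(\alpha,2)$ and $\tau>0$. We exhibit many influential subtrees, hide one random bit in each, and show that the unread bits prevent $M$ from concentrating.

*Influential subtrees.* We use an embedded branching process, as is classical for branching random walks [15]. For $a<a'<\alpha$,

$$\mathbb E\sum_{|w|=K}(\omega^-_w)^{a'}=\int_0^\infty a'e^{-a's}\,\mathbb E\#\{w:\omega_w^-\ge e^{-s}\}\,ds.$$

By Lemma 1 the left side exceeds $a'/(a'-a)$ for large $K$. Fix such a $K$. Then there is $s>0$ with

$$\mathbb E\#\{w:\omega^-_w\ge e^{-s}\}\ge\nu:=e^{as}.$$

In each block, select the vertices with $\omega^-_w\ge e^{-s}$, and thin them independently so that their mean number is exactly $\nu>1$.

Start this selection from every vertex at depth $k_0$, and let $\mathcal S_j$ be the set reached after $j$ blocks. The offspring variance is finite. Hence $|\mathcal S_j|/\nu^j$ converges almost surely to a limit $X$, and each starting vertex contributes a positive limit with positive probability. Consequently $\mathbb P(X>0)\to\zeta$ as $k_0\to\infty$. Fix $k_0$ with $\mathbb P(X>0)>\eta$.

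For $v\in\mathcal S_j$, let $\Sigma_v$ be the sum of the $j$ variables $Y$ along its selected ancestry. Suppose $h_v$ is replaced by $y$. By (6) and the bound $|h_{v_i}|\le b_{v_i}$ at the intermediate vertices,

$$|\partial M/\partial y|\ge\Gamma\,e^{\Sigma_v-\ell|y|}.\tag{8}$$

Here $\Gamma>0$ is a lower bound for the first $k_0$ factors times the derivative of $\tanh$. It can be chosen to depend only on the probes at depths $0,\dots,k_0$.

Define a law for $\hat Y$ by $\mathbb Ef(\hat Y)=\nu^{-1}\mathbb E\sum_{w\text{ selected}}f(Y_w)$. Then $\hat Y\le0$ and $\mathbb E\hat Y\ge-s$. With i.i.d. copies $\hat Y_i$, the independence property and the law of large numbers give

$$\mathbb E\#\{v\in\mathcal S_j:\Sigma_v<-(1+\tau)sj\}=\gamma^{k_0}\nu^j\,\mathbb P\Big(\sum_{i\le j}\hat Y_i<-(1+\tau)sj\Big)=o(\nu^j).\tag{9}$$

*Hidden bits.* The set $\mathcal S_j$ does not depend on the subtrees $T_v$, $v\in\mathcal S_j$. Generate each of these subtrees by drawing two independent copies of $T$ and a fair bit that chooses between them.

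Since $h$ is non-constant, there is $c>0$ such that, with probability at least $c$, the two candidate fields lie in $[-1/c,1/c]$ and differ by at least $c$. These events are independent for different $v$.

Put $\delta=e^{-(1+2\tau)sj}$, and call a bit *pivotal* if flipping it changes $M$ by at least $\delta$. By (8) and (9), on $\{X>0\}$ at least $c|\mathcal S_j|/4$ bits are pivotal, except on an event of probability $o(1)$ as $j\to\infty$.

*Anticoncentration.* Consider an algorithm with $n\le\nu^j/j$ probes, and let any probe inside $T_v$ reveal the bit of $v$. On $\{X>0\}$, again up to probability $o(1)$, at least $c|\mathcal S_j|/8$ pivotal bits remain unrevealed.

Condition on everything except the unrevealed bits. This fixes the output $z$, while the unrevealed bits remain independent and fair.

By (3), $M$ is monotone in each bit, in a direction that does not depend on the other bits. The same holds for every threshold function of $M$. For a $\pm1$-valued function with this property, the probability that flipping a given bit changes its value equals the modulus of its correlation with that bit. By the Bessel and Cauchy–Schwarz inequalities, these probabilities sum to at most $|\mathcal S_j|^{1/2}$.

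Cover $[z-\varepsilon,z+\varepsilon]$ by half-open intervals of length $\delta$, using at most $2\varepsilon/\delta+2$ thresholds. If $|M-z|\le\varepsilon$, flipping any pivotal bit crosses a threshold. By Markov's inequality, the conditional probability that $|M-z|\le\varepsilon$ and that at least $c|\mathcal S_j|/8$ unrevealed bits are pivotal is at most

$$\frac{8\,(2\varepsilon/\delta+2)}{c\,|\mathcal S_j|^{1/2}}.$$

For $\varepsilon=\delta\nu^{j/2}/j$ this tends to zero on $\{X>0\}$. The error therefore exceeds $\varepsilon$ with probability at least $\mathbb P(X>0)-o(1)>\eta$, uniformly over algorithms.

Given a large $n$, take the least $j$ with $\nu^j/j\ge n$. We obtain

$$e_\eta(n)\ge n^{1/2-(1+2\tau)/a+o(1)}.$$

Letting $\tau\downarrow0$ and $a\uparrow\min(\alpha,2)$ completes the proof of Theorem 1. ∎

## 3 Applications

We first apply Theorem 1 to Gibbs magnetizations on $G$, taking $N\to\infty$ before $n\to\infty$. Loops are invisible in this limit. We then let $n$ grow with $N$ in the zero-field spin glass, and apply the same strategy to the loop correction.

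### 3.1 Magnetizations on random graphs

Let $M_r$ be the conditional expectation of $M$ given the ball of radius $r$. Evaluate it on the ball around vertex 1 of $G$, setting it to $0$ if that ball is not a tree. We say that BA is *asymptotically exact* if

$$\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb E|\langle\sigma_1\rangle-M_r|=0.\tag{10}$$

**Corollary 1.** *Assume the hypotheses of Theorem 1 and (10). For the observable $\langle\sigma_1\rangle$ on $G$, both $\liminf_Ne_\eta(n)$ and $\limsup_Ne_\eta(n)$ have the asymptotics of Theorem 1.*

*Proof.* Fix $n$ and $r>n$. Up to total variation distance $o(1)$, the ball of radius $r$ in $G$ is that of $T$, and every probe at a previously unseen vertex other than 1 starts an independent copy of $T$ outside this ball. An algorithm on $G$ can therefore be simulated by a randomized algorithm on $T$, and conversely. By (10), exchanging the two observables changes the error and the failure probability by arbitrarily small amounts. ∎

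Condition (10) holds in the following cases.

1. *High temperature*, $\gamma\mathbb E|t|<1$. By (3), the mean effect of any boundary condition at distance $r$ is $O((\gamma\mathbb E|t|)^r)$.
2. *The ferromagnet* with constant $J>0$ and $H>0$, at every temperature. Free and plus boundary conditions have the same limit [16].
3. *The Nishimori line*, with $J=\pm J_0$ and $H=\pm H_0\neq0$, the signs having means $\tanh J_0$ and $\tanh H_0$. After a gauge transformation, $\langle\sigma_1\rangle$ is a posterior mean. It uses more information than the ball, and less than the ball together with its boundary spins. These two extremes have the same limit [17].

The values $\alpha=2$ and $\alpha=1$ now have a computational meaning. By (5), $\alpha<2$ is equivalent to $\mathbb E\sum_vI_v^2<\infty$, which is the strict de Almeida–Thouless condition. This condition holds exactly when accuracy $\varepsilon$ can be reached with polynomially many probes in $1/\varepsilon$. The number required is then $\varepsilon^{-2\alpha/(2-\alpha)+o(1)}$.

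For $\alpha<1$ this beats the Monte Carlo rate $\varepsilon^{-2}$. For $1<\alpha<2$ it limits local samplers, of the kind constructed in [18] under strong spatial mixing. Suppose that a procedure with $k$ probes outputs a random spin whose mean is within $\varepsilon$ of $M$, on instances of probability at least $1-\eta/2$. Averaging $O(\varepsilon^{-2})$ runs estimates $M$ within $2\varepsilon$. Hence

$$k\ge\varepsilon^{-4(\alpha-1)/(2-\alpha)+o(1)}.$$

Finally, our index reduces to that of [1] in a weak field. Write

$$\lambda(a)=\gamma\,\mathbb E|t|^a.$$

If $J$ is symmetric and $\lambda(2)<1$, the random signs make the iteration of (3) from zero a contraction in $L^2$. Its limit is a Bethe solution with $\mathbb Eh^2\le\mathbb EH^2/(1-\lambda(2))$. Comparing with $g=0$ in (4) gives

$$\log\lambda(a)+\log\mathbb Ee^{-a\ell|h|}\le\Lambda(a)\le\log\lambda(a).$$

As $\mathbb EH^2\to0$, the index $\alpha$ therefore tends to the root of $\lambda(\alpha)=1$.

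### 3.2 The loop correction in the spin glass

Now let $H=0$, and let $J$ be symmetric and possibly unbounded. For an edge $(ij)$, BA predicts $\langle\sigma_i\sigma_j\rangle=t_{ij}$. The exact value is

$$t_{ij}+\frac{(1-t_{ij}^2)\,C}{1+t_{ij}C},$$

where $C$ is the correlation of the two spins once the edge is removed [1]. Conditioning on the edge $(12)$ and then removing it changes the law of $G$ by $\gamma/N$ in total variation. We therefore take $C=\langle\sigma_1\sigma_2\rangle$ on $G$ as our observable.

**Theorem 2.** *Let $H=0$, let $J$ be symmetric and almost surely nonzero, and assume $\gamma>1$ and $\gamma\mathbb Et^2<1$. Let $\alpha\in(0,2)$ solve $\gamma\mathbb E|t|^\alpha=1$. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$, there are constants $c_1,c_2>0$ with*

$$c_1\le\frac{e_\eta(n)}{N^{-1/\alpha}(1+n^2/N)^{1/2-1/\alpha}}\le c_2$$

*for all large $N$ and all $0\le n\le N/\log^5N$. The upper bound is attained by a deterministic algorithm using $(n+1)(\log N)^{O(1)}$ arithmetic operations.*

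All paths below are self-avoiding. For an edge set $F$, put $t_F=\prod_{e\in F}t_e$ and call $|t_F|$ its *weight*. Given the graph and the moduli $|t_e|$, the variables $t_F$ are orthogonal under the random signs. We put $L=\lceil\log^2N\rceil$, and write $O_P$, $o_P$ for orders of magnitude in probability.

**Counting paths.** Define the measure

$$\mu=\sum_{k\ge0}\gamma^k\operatorname{Law}(|t_1\cdots t_k|).$$

For $f\ge0$, the expected sum of $f(|t_P|)$ over paths $P$ from a given vertex is at most $\int f\,d\mu$. Over paths between two given vertices it is at most $N^{-1}\int f\,d\mu$.

Since $\lambda(\alpha)=1$, tilting the law of $-\log|t|$ by $\gamma|t|^\alpha$ gives a probability law on $(0,\infty)$ with finite mean. In the variable $-\log x$, its renewal measure is $x^\alpha\mu(dx)$. A renewal measure is uniformly bounded on unit intervals. Summing over these intervals gives, for $0<\rho\le1$,

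$$\mu([\rho,1])=O(\rho^{-\alpha}),\qquad\int_{(0,\rho)}x^2\,\mu(dx)=O(\rho^{2-\alpha}).\tag{11}$$

**Reduction to paths.** Let $\Phi=\sum_Pt_P$, summed over the paths from 1 to 2 with at most $L$ edges.

**Lemma 2.** *For every $a\in(\alpha,2)$, we have $C-\Phi=O_P((L/N)^{2/a})$.*

*Proof.* The high-temperature expansion gives $C=Z_{12}/Z$. Here $Z=\sum_Et_E$ runs over the edge sets with all degrees even, and $Z_{12}=\sum_Ft_F$ over those whose odd vertices are exactly 1 and 2.

We first show that $1/Z=O_P(1)$, by the short-cycle argument of [19]; see also [20]. Let $Z_k$ be the sum over the even sets containing no cycle longer than $k$. Decomposing even sets into edge-disjoint cycles gives $\mathbb E(Z-Z_k)^2=O(\lambda(2)^k)$.

For fixed $k$, with high probability the cycles $O$ of length at most $k$ are vertex-disjoint. In that case $Z_k=\prod_O(1+t_O)$. Uniformly in $k$ and $N$,

$$\mathbb E\Big(\sum_Ot_O\Big)^2=\mathbb E\sum_Ot_O^2=O(1),\qquad\mathbb P\big(\max_O|t_O|>1-y\big)\le\mu((1-y,1)).$$

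The last quantity tends to zero with $y$, and $\log(1+x)\ge x-O_y(x^2)$ for $|x|\le1-y$. So $\log Z_k$ is bounded below in probability, uniformly in $k$. Taking $k$ large gives $1/Z=O_P(1)$.

It remains to bound $Z_{12}-Z\Phi$. Choose $z>1$ with $z\lambda(2)<1$. Decomposing into cycles and at most one path shows that $\mathbb E\sum_Fz^{|F|}t_F^2=O(1)$ in both expansions. Thus the terms with more than $L$ edges contribute less than any power of $N$, in probability. Note also that $\Phi=O_P(1)$.

In $Z\Phi$, the pairs $(E,P)$ with no common vertex correspond to the sets $F$ in which the component of 1 and 2 is a path. These terms cancel. Up to negligible terms, $Z_{12}-Z\Phi=R_1-R_2$, where

- $R_1$ sums $t_F$ over the sets $F$ with at most $L$ edges whose component of 1 and 2 contains a cycle;
- $R_2$ sums $t_Et_P$ over the pairs sharing a vertex, with $|E|,|P|\le L$.

Let $\mathcal U$ be the family of edge sets $U$ of the complete graph with the following properties: $|U|\le4L$, no vertex other than 1 and 2 has degree one, and 1 and 2 lie in a common component containing a cycle. Let $c(U)$ be the dimension of the cycle space of $U$.

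Average $R_2^2$ over the signs. A term $(E,P,E',P')$ survives only if it covers each edge an even number of times. It is then at most $t_U^2$, where $U\in\mathcal U$ is the union of the four sets. Given $U$, each of $E,P,P'$ lies in a fixed coset of the cycle space, and together they determine $E'$. For $i=1,2$ we thus have

$$\mathbb E_{\rm signs}R_i^2\le\sum_{U\in\mathcal U,\ U\subset G}8^{c(U)}t_U^2.$$

Raise this to the power $a/2\le1$, use subadditivity, and average over the graph and the moduli:

$$\mathbb E|R_i|^a\le\sum_{U\in\mathcal U}8^{c(U)}\big(\lambda(a)/N\big)^{|U|}.\tag{12}$$

The component of 1 and 2 can be built from a path between them by adding ears. An ear leaves the current subgraph along an unused edge and stops at the first vertex already visited. It raises $c(U)$ by one. An ear with $k$ edges has $k-1$ new vertices and $O(L^2)$ choices of endpoints.

Since $\lambda(a)<1$, the initial path contributes $O(1/N)$ to (12), and each ear contributes a factor $O(L^2/N)$. At least one ear is present.

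Every other component is built from a cycle by adding ears. The total contribution of one such component is $O(1)$, so the sum over collections of them is $e^{O(1)}$. Hence (12) is $O(L^2/N^2)$, which proves the lemma. ∎

Taking $a$ close to $\alpha$ gives

$$C-\Phi=o_P(N^{1/2-2/\alpha}).\tag{13}$$

This is negligible compared with every error in Theorem 2. It is enough to prove the theorem for $\Phi$.

**The algorithm.** Suppose first that $n<\sqrt N$, and put $\delta=(B/N)^{1/\alpha}$ with $B$ a large constant. By (11), a path from 1 to 2 of weight at least $\delta$ exists with probability $O(1/B)$. The sum over lighter paths has second moment $O(\delta^2/B)$. Hence $\Phi=O_P(N^{-1/\alpha})$, and the answer $0$ suffices.

For $n\ge\sqrt N$, choose $\rho$ so that $\rho^{-\alpha}$ is a small multiple of $n$, depending on $\eta$. Proceed as follows.

1. From each of the vertices 1 and 2, list the paths of weight at least $\rho$ and length at most $L$, probing their endpoints.
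2. Add to the first list all its one-edge extensions.
3. Match the two lists by endpoint. Output the sum of $t_P$ over the distinct resulting paths from 1 to 2 of weight at least $\rho^2$ and length at most $L$.

Every such path is found. Indeed, split it where its weight from 1 first drops below $\rho$, or at 2 if this never happens. The remaining part has weight at least $\rho$.

By (11), the output differs from $\Phi$ by a variable with second moment

$$O(\rho^{2(2-\alpha)}/N)=O(n^{2-4/\alpha}/N),$$

which is the required order. The lists have expected size $O(\rho^{-\alpha})$, and so does the number of probes.

For the running time we must also count the matched pairs, including those that intersect. Fix a path $P$ in the first list. A matching path from 2 consists of an initial piece reaching $P$, segments of $P$, and excursions between vertices of $P$. It is determined by the initial piece and the sequence of excursions. These are edge-disjoint, and each has weight at least $\rho$.

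By (11), the initial piece contributes $O(1)$ to the expected count, and each excursion contributes $O(L^2\rho^{-\alpha}/N)=o(1)$. The expected number of matched pairs is therefore $O(\rho^{-\alpha})$. Aborting when the probe or time budget is exceeded, and applying Markov's inequality, proves the upper bound.

**The lower bound.** By monotonicity in $n$ we may assume $n\ge\sqrt N$. Put

$$\rho^{-\alpha}=Bn,\qquad m=\rho^{-2\alpha}/N\ge B^2.$$

We first fix a small constant $\kappa>0$, and then a large constant $B$. The proof identifies order $m$ edges on whose signs $\Phi$ depends almost linearly, and shows that many of them go unseen.

*Step 1: central edges.* A *chord* of a path $P$ is a path of weight at least $\kappa\rho$ that has both ends on $P$ and shares no other vertex, and no edge, with $P$. By (11), given a path with at most $L$ edges and its couplings, the probability that it has a chord is

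$$O(L^2\rho^{-\alpha}/N)=o(1).\tag{14}$$

If $P$ has no chord, then every path of weight at least $\kappa\rho$ with both ends on $P$ is a subpath of $P$.

Call an edge $e=(v,w)$ *central* if $|t_e|\ge\kappa$ and there is a chordless path $P_e$ from 1 to 2, with at most $L$ edges, that traverses $e$ from $v$ to $w$ and satisfies two conditions:

- its weight measured from 1 first drops below $\rho$ at $v$, where it is at least $\kappa\rho$;
- its weight measured from 2 first drops below $\rho$ at $w$, where it is at least $\kappa\rho$.

The set $\mathcal M$ of central edges does not depend on the signs.

Let $P'\ne P_e$ be another path from 1 to 2 through $e$. Every path from $\{1,2\}$ to $\{v,w\}$ has weight less than $\rho$, since $P_e$ is chordless and its own subpaths have this property. Hence $|t_{P'}|<\rho^2$. Moreover $P'$ has a chord, because otherwise it would contain both halves of $P_e$.

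It follows that $P_e$ is unique. It contains no other central edge, since it is chordless and determines $v$ and $w$. We can therefore write

$$\Phi=\Phi_0+\sum_{e\in\mathcal M}t_{P_e}+Q.\tag{15}$$

Here $\Phi_0$ sums over the paths avoiding $\mathcal M$, and every path in $Q$ has a chord and weight below $\rho^2$. By orthogonality, (11) and (14),

$$\mathbb EQ^2=o(\rho^{2(2-\alpha)}/N)=o(\rho^4m).\tag{16}$$

*Step 2: many central edges are unseen.* For the analysis only, grow two disjoint trees from 1 and 2 by probing each tree vertex whose tree path has weight at least $\rho$. At each probe, accept as children only the neighbors among the first $N'=N-\lceil N/\log^3N\rceil$ vertices not yet in the trees.

Until their total size exceeds $N-N'$, these are independent branching processes with Binomial$(N',\gamma/N)$ offspring. By (11) their expected size is $O(\rho^{-\alpha})=o(N-N')$, so this limit is reached with probability $o(1)$.

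For $i=1,2$, let $A_i$ be the set of leaves of the $i$-th branching process with depth less than $L/2$ and weight in $[\kappa\rho,\rho)$. Since $(N'/N)^L\to1$, the tilting used for (11) gives

$$\mathbb E|A_i|\ge(1-o(1))\,\rho^{-\alpha}\,\pi.$$

Here $\pi$ is the probability that the renewal process crosses level $\log(1/\rho)$ in fewer than $L/2$ steps, with overshoot at most $\log(1/\kappa)$.

The level is $O(\log N)$, so the condition on the number of steps holds with high probability. The overshoot is tight uniformly in the level, because the steps have finite mean. Fix $\kappa$ so small that $\mathbb E|A_i|\ge\rho^{-\alpha}/2$ and $\mathbb P(|t|\ge\kappa)>0$.

Decomposing pairs of leaves at their last common ancestor, and using (11) and $\lambda(2\alpha)<1$, we get

$$\mathbb E|A_i|^2\le\mathbb E|A_i|+O\Big(\int(x/\rho)^{2\alpha}\mu(dx)\Big)=O(\rho^{-2\alpha}).$$

By the Paley–Zygmund inequality, both sets have size at least $\rho^{-\alpha}/4$ with probability at least some $p_0>0$, independent of $B$.

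Now run the algorithm. If $B\ge8$, on this event at least $\rho^{-\alpha}/8$ vertices of each $A_i$ remain unprobed. Our probes together with those of the algorithm form one adaptive sequence. Pairs of unprobed vertices therefore still have their original independent law.

The number of edges with $|t_e|\ge\kappa$ between the two remaining sets is binomial, with mean at least $4cm$ for some $c>0$ independent of $B$. For large $B$, it is at least $2cm$ with probability at least $1/2$.

Each of these edges is central unless the path formed with its two tree paths has a chord. That path has weight at least $\kappa^3\rho^2$. By (11) and (14), the expected number of such exceptions is $o(m)$. With probability at least $p_0/2-o(1)$, the algorithm thus leaves at least $cm$ central edges unseen.

*Step 3: the unseen signs.* Condition on the graph, the moduli, the signs outside $\mathcal M$, the coins of the algorithm and the signs it has seen. This fixes the output and $\Phi_0$. The signs of the $m'$ unseen central edges remain independent and fair, and they enter the middle sum of (15) linearly, with coefficients of modulus at least $\kappa^3\rho^2$.

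By Erdős' form of the Littlewood–Offord inequality [21], such a sum lies in a given half-open interval of length $2\kappa^3\rho^2$ with probability at most $(m')^{-1/2}$. Take $B$ large enough that $cm\ge16$. When $m'\ge cm$, the output then differs from $\Phi-Q$ by at least $\kappa^3\rho^2\sqrt{cm}/4$, with conditional probability at least $1/2$.

Finally, $\rho^2\sqrt m=N^{-1/2}(Bn)^{1-2/\alpha}$. By (13) and (16), both $C-\Phi$ and $Q$ are negligible on this scale. This proves the lower bound with $\eta_0=p_0/4$, and completes the proof of Theorem 2. ∎

We end with the limits of these results. Theorem 1 allows fields, but it concerns the limit $N\to\infty$, and its algorithm takes the law of the cavity field as known. Theorem 2 holds at finite $N$ with constant-factor precision, but only in zero field. It is natural to expect a law like (2) for connected correlations in a field, with $\alpha$ the zero of $\Lambda$. We have not proved this, since Lemma 2 relies on the zero-field expansion.
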